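\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MM}{MMA$^-$}

\title{A note on the cost of Colmerauer's unification\\ without the occur-check}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drabent proved that the occur-check may be omitted for inputs that are weakly
not subject to occur-check (WNSTO). The theorem is about Colmerauer's
algorithm, which keeps the smaller of two terms equated with a variable, and
whose termination proof uses an exponential measure. We show that the
exponential cannot be removed by any other rule for choosing the term to keep.
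There are WNSTO inputs of size $n$ on which left-to-right depth-first execution
takes $2^{\Omega(n)}$ steps under every such rule. In contrast, unifications in
tidy programs with tidy queries always take polynomially many steps. On
unifiable inputs the rule does matter. There the longest runs have
$2^{\Theta(n)}$ steps under Colmerauer's rule, and $2^{\Theta(\sqrt n)}$ steps
under the best rule that may consult the input but not the history of the run.
For rules that may also consult the history we prove a lower bound of
$2^{\Omega(\sqrt{n/\log n})}$.
\end{abstract}

\section{Introduction}

Prolog omits the occur-check from unification. The usual way to justify this
for a given program is to show that its unifications are NSTO (not subject to
occur-check) \cite{DFT}: no run of the Martelli--Montanari algorithm stops on
the occur-check. Drabent \cite{Dra} showed that one run which does not stop on
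it is enough, and called this property WNSTO. He gave syntactic conditions for
both properties. Tidy programs lead to NSTO unifications, while weakly linear
clause heads called with ground input arguments lead to WNSTO ones.

The algorithm proved sound for WNSTO inputs, called \MM, is due to Colmerauer
\cite{Col}. Given equations $X\doteq t$ and $X\doteq u$, it keeps the one with
the smaller term, say $t$, and replaces the other by $t\doteq u$. The size test
is there to ensure termination, and the termination argument of \cite{Col,Dra}
uses a measure exponential in the size of the input. One could hope for much
better. The algorithm never builds a term larger than those in the input, and
it holds only polynomially many equations at any time. Exponential
computations are known for a multiset variant of it \cite{MF}, but this leaves
the possibility that merging duplicates, together with a well chosen test,
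makes it polynomial. (See Section~\ref{sec.related} for a comparison.)

In this paper we determine how much a change of test can achieve. The table
gives the length of the longest runs on inputs of size at most $n$. A test is
\emph{memoryless} if it may consult the input but not the history of the run;
every total order on terms gives such a test.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
inputs & size test & best memoryless test & best test\\\hline
all, WNSTO, or NSTO & $2^{\Theta(n)}$ & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
unifiable & $2^{\Theta(n)}$ & $2^{\Theta(\sqrt n)}$ &
   $2^{\Omega(\sqrt{n/\log n})}$, \ $2^{O(\sqrt n)}$\\
from tidy derivations & $O(n^5)$ & $O(n^5)$ & $O(n^5)$
\end{tabular}
\end{center}

Section~\ref{sec.all} deals with the first and the last row. For WNSTO inputs
the lower bound holds even when equations are processed depth first and from
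left to right, and even for a one-clause program satisfying Drabent's syntactic
condition. The bound in the last row holds for every test. So the two syntactic
conditions differ exponentially in what they guarantee about \MM.
Section~\ref{sec.unif} deals with unifiable inputs. It presents a
subexponential test and shows that, among memoryless tests, it is optimal up to
a constant factor in the exponent. Section~\ref{sec.prel} contains the
definitions, Section~\ref{sec.final} discusses earlier work, and two proofs are
given in the Appendices.

\section{Preliminaries}\label{sec.prel}

We follow the terminology of \cite{Apt,Dra}. The size $|t|$ of a term or atom
is its number of occurrences of symbols, including variables. The size of an
equation set is the sum of the sizes of all the sides of its equations. The
size of the input is denoted by $n$.

We study the algorithm that applies the following actions to a \emph{set} of
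equations, in any order, as long as possible.
\begin{center}
\begin{tabular}{lp{.45\textwidth}p{.39\textwidth}}
(1) & $f(s_1,\ldots,s_k)\doteq f(t_1,\ldots,t_k)$
    & replace by $s_1\doteq t_1,\ldots,s_k\doteq t_k$\\
(2) & $f(\ldots)\doteq g(\ldots)$ with $f\neq g$ & halt with failure\\
(3) & $X\doteq X$ & delete it\\
(4) & $t\doteq X$ with $t$ not a variable & replace by $X\doteq t$\\
(5a)& $X\doteq Y$ with $X\neq Y$ and $X$ occurring elsewhere
    & apply $\{X/Y\}$ to the other equations\\
(5b)& $X\doteq t$ and $X\doteq u$, with $t,u$ distinct non-variable terms
    & replace $X\doteq u$ by $t\doteq u$
\end{tabular}
\end{center}
In (5b) we say that $t$ is \emph{kept} and $u$ is \emph{discarded}. Once the
two equations have been selected, a \textbf{test} decides which term is kept.
It may depend on the input and on the whole history, and need not be
computable. The \emph{size test} requires $|t|\le|u|$; with it the algorithm is
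\MM\ \cite[Def.~5]{Dra}. A \emph{run} is a maximal sequence of actions, and
for some tests it may be infinite. The \textbf{cost} of a run is its number of
actions (5b).

The Martelli--Montanari algorithm MMA has actions (1)--(4) and two more for an
equation $X\doteq t$ with $t\neq X$. Action (5) applies $\{X/t\}$ to the other
equations, provided that $X$ occurs in them and not in $t$. Action (6), the
occur-check, halts with failure if $X$ occurs in $t$. An input is \emph{NSTO}
if no run of MMA performs (6), and \emph{WNSTO} if some run does not. Unifiable
inputs are NSTO. On a WNSTO input, \MM\ fails exactly when the input is not
unifiable \cite[Theorem~11]{Dra}.

An occurrence of a non-variable term (or atom) in the input is called a
\emph{node}. Every non-variable term in a run comes from a node, its
\emph{origin}, by applying the substitutions of the actions (5a) performed so
far. (When two equal equations merge, either one survives with its origins.)
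In particular, a term has the size of its origin, and the two terms in an
action (5b) have distinct origins. A unifier $\theta$ of the input unifies all
later equations. It therefore gives the same instance to a term and its origin,
and to the two origins in an action (5b).

\begin{definition}
A test is \textbf{memoryless} if its decision depends only on the input, the
two equations and the origins of their right-hand sides. A \textbf{ranking} is
a linear order $\prec$ on the nodes in which each node comes after the nodes
inside it. A ranking defines a memoryless test: keep the term whose origin
comes first.
\end{definition}

Length and cost differ by at most a factor $O(n)$, so we state our results for
the cost.

\begin{lemma}\label{lem.length}
An initial part of a run that contains $m$ actions (5b) has at most $4n(m+1)$
actions.
\end{lemma}
\begin{proof}
Add to the size of the current set the number of non-variable symbol
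occurrences in its left-hand sides. This quantity starts at $2n$ or less. It is
decreased by (1), (3) and (4), is not increased by (5a), and is increased by
less than $2n$ by (5b). So (1), (3) and (4) are performed at most $2n(m+1)$
times. After (5a) is applied to $X\doteq Y$, the variable $X$ has just one
occurrence for the rest of the run. Hence (5a) is performed at most $n$ times.
Finally, (2) is performed at most once.
\end{proof}

For a function $w$ from nodes to non-negative numbers, let $\hat w(u)$ be the
sum of $w$ over the non-variable arguments of the node $u$.

\begin{lemma}\label{lem.weight}
Consider a run. Assume that $w(u)\ge\hat w(u)$ for all nodes $u$, and that
\[ w(u)\ge 1+\hat w(t)+\hat w(u) \]
whenever the run keeps a term of origin $t$ and discards one of origin $u$.
Then the cost of the run is at most the sum of $w$ over the non-variable sides
of the input equations.
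\end{lemma}
\begin{proof}
Identify terms with their origins, and put $w=0$ on variables. Give an equation
$s\doteq t$ the weight $w(s)+w(t)$ if one of its sides is a variable, and
$\hat w(s)+\hat w(t)$ otherwise. In both cases the weight is at most
$w(s)+w(t)$, so (1) does not increase the total weight. Neither do (3), (4),
(5a) or the merging of duplicates. Each action (5b) decreases it by at least~1.
\end{proof}

\begin{corollary}\label{cor.upper}
Under the size test, and under any ranking, every run has cost less than $2^n$.
\end{corollary}
\begin{proof}
For the size test take $w(u)=2^{|u|}-1$, so that $\hat w(u)\le 2^{|u|-1}-1$.
For a ranking give the nodes the weights $1,2,4,\ldots$ in order. If
$t\prec u$, then the non-variable arguments of $t$ and $u$ are distinct nodes
preceding $u$, so $\hat w(t)+\hat w(u)\le w(u)-1$.
\end{proof}

Two of our lower bounds hold for a specific order of actions. The
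\textbf{depth-first run} divides the current set into a \emph{stack}, initially
the input in the order listed, and a \emph{store}, initially empty. It always
works on the top equation of the stack. Actions (1)--(4) are applied whenever
possible, and (1) leaves $s_1\doteq t_1$ on top, followed by $s_2\doteq t_2$,
and so on. An equation $X\doteq u$ with $u$ not a variable is moved to the
store if no equation for $X$ is there. Otherwise (5b) is applied to it and the
stored one; the kept equation is stored and the new equation goes on top of the
stack. An equation $X\doteq Y$ is set aside, after (5a) if that applies; should
$Y$ now have two stored equations, one returns to the stack. As we deal with
sets, a new equation that is already present is not added again.

\section{Arbitrary inputs}\label{sec.all}

\subsection{A lower bound for all tests}

On equations $X\doteq s^p(X)$ and $X\doteq s^q(X)$, our algorithm replaces one
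of $p,q$ by $|p-q|$. Whatever the test does, it can stop only with
$\gcd(p,q)$. We use this to force the test to keep a term that contains a large
subterm.

Let $f$ be a binary symbol. For $k\in\{3,4\}$ let $u^k_0=X_0$, and for $h\ge1$
let
\[
t^k_{h,0}=X_h,\qquad
t^k_{h,1}=f(u^k_{h-1},X_h),\qquad
t^k_{h,p}=f(X_{h-1},t^k_{h,p-1})\ \ (2\le p\le k),\qquad
u^k_h=t^k_{h,k}.
\]
For $L\ge1$, the equation set
\[ E_L=\{\,X_L\doteq u^3_L,\ X_L\doteq u^4_L\,\} \]
has size $14L+4$.

\begin{theorem}\label{th.all}
Under every test, the depth-first run on $E_L$ has cost greater than $2^L$
(possibly infinite).
\end{theorem}
\begin{proof}
By Lemma~\ref{lem.length} an infinite run has infinite cost, so assume that the
run is finite. We say that $t^k_{h,p}$ has \emph{level} $h$ and \emph{period}
$p$; these are the index and the depth of its rightmost variable. The variable
$X_0$ has level~0.

Both sides of every equation in the run have the same level. Indeed, (1)
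replaces an equation of level $h$ by one of level $h-1$ on top of one of level
$h$. Actions (2) and (5a) never apply. Once the first input equation has been
stored, the levels strictly increase down the stack. Thus an equation that
level $h$ receives from level $h+1$ is processed completely before the next one
is received.

Suppose that (5b) is applied to $t^k_{h,p}$ and $t^{k'}_{h,q}$ with $p<q$.
Whichever term is kept, decomposing the new equation produces, in this order
and up to orientation, $p-1$ trivial equations $X_{h-1}\doteq X_{h-1}$ and then
\begin{equation}\tag{$*$}
  X_{h-1}\doteq u^k_{h-1},\qquad X_h\doteq t^{k'}_{h,q-p}.
\end{equation}
The first equation in $(*)$ will be named a \emph{call} of level $h-1$. The
calls of level $L$ are the two input equations. Let $N_h$ be the number of
calls of level $h$.

Observe that an action (5b) of level $h$ on periods $1$ and $q\ge3$ leads to at
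least two calls of level $h-1$. It makes one itself and leaves a term of period
$q-1$. The stored term now has period $1$ or $q$, and both differ from $q-1$.
So another action (5b) on unequal periods follows, and it makes a second call.

We claim that for $h=L,\ldots,1$ the first two non-trivial equations that level
$h$ receives are calls with $u^3_h$ and then $u^4_h$. This is true for $L$.
Assume it for $h$. The first call is just stored. The second causes (5b) on
periods 3 and 4, which makes a call with $u^3_{h-1}$ and leaves $t^4_{h,1}$.
This term meets a stored term of period 3 or 4, which makes a call with
$u^4_{h-1}$. This proves the claim for $h-1$. By the observation, one more call
follows. So the second call of level $h$ leads to at least three calls of
level $h-1$.

Now assign to each equation of level $h\geq1$ the absolute difference of the
periods of its sides. The greatest common divisor of these numbers, over the
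stack and the store, is preserved by all actions of level $h$ and by merging
duplicates. It becomes 1 with the second call, and further equations cannot
change that. When a later call arrives, the only other equation of level $h$ is
the stored one, whose term must therefore have period~1. The call has period 3
or 4. By the observation it leads to at least two calls of level $h-1$.

Hence $N_{h-1}\ge 3+2(N_h-2)$, that is, $N_{h-1}-1\ge2(N_h-1)$. As $N_L=2$, we
obtain $N_0>2^L$. Each call of level 0 comes from a separate action (5b).
\end{proof}

By Corollary~\ref{cor.upper}, on arbitrary inputs the size test is therefore
optimal up to a constant factor in the exponent.

\subsection{Examples -- WNSTO and NSTO inputs}

The set $E_L$ is not WNSTO. The next two examples transfer the bound to inputs
for which omitting the occur-check is sound.

\begin{example}\label{ex.wnsto}
Consider the program consisting of the unit clause $H=p(Z,Z,Z,Z)$, with the
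query
\[ A=p(X_L,\,u^3_L,\,u^4_L,\,0), \]
where $0$ is a constant. The equation $A\doteq H$ is WNSTO, as MMA may bind $Z$
to $0$ and then fail on $u^3_L\doteq0$. In fact, the program and the query
satisfy the syntactic condition of \cite[Corollary~20]{Dra} under the 3-moding
$p(\bot,\bot,\bot,+)$.

The depth-first run first renames $X_L$ to $Z$. It then proceeds as on $E_L$,
while $0\doteq Z$ waits at the bottom of the stack. So its cost exceeds $2^L$
under every test. MMA, working from left to right with the occur-check, stops
after four actions.
\end{example}

\begin{example}\label{ex.nsto}
Let $s=f(X_L,X_L)$ and $t=f(u^3_L,u^4_L)$, let $g_1,g_2$ be distinct unary
symbols, and take
\[
\{\,V\doteq g_1(s),\ V\doteq g_1(Z),\ V\doteq g_2(Z),\ V\doteq g_2(t)\,\}.
\]
MMA must begin by eliminating $V$ with one of the four equations. Two of the
others then become clashes between $g_1$ and $g_2$. The remaining one yields
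either $Z\doteq s$ or $Z\doteq t$, and $Z$ occurs in neither $s$ nor $t$. So
(6) is never applicable, and the set is NSTO.

On the other hand, applying (5b) to the first two equations and to the last two
yields both $Z\doteq s$ and $Z\doteq t$, under any test. One more action (5b),
followed by (1) and (4), produces the equations of $E_L$. Thus under every test
some run on this NSTO input has cost greater than $2^L$.
\end{example}

\subsection{Tidy programs}

Assume that the argument positions of each predicate are divided into input and
output ones. An atom is \emph{input linear} (\emph{output linear}) if no
variable occurs twice in its input (output) arguments. It is
\emph{input-output disjoint} if no variable occurs in both kinds of arguments.

\begin{theorem}\label{th.tidy}
Let $A$ and $H$ be variable disjoint atoms with the same predicate symbol.
Assume that $A$ is output linear and input-output disjoint, and that $H$ is
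input linear. Then under every test, every run on $\{A\doteq H\}$ has cost
$O(n^4)$, where $n=|A|+|H|$.
\end{theorem}

The proof is in Appendix~\ref{app.tidy}. In an SLD-derivation of a tidy program
and a tidy query, under any selection rule, each selected atom and each renamed
clause head for its predicate satisfy these assumptions
\cite[Lemma~3 and the proof of Corollary~4]{Dra}. So each such unification
takes $O(n^5)$ actions, whichever terms are kept. By Example~\ref{ex.wnsto},
this guarantee does not extend to the condition based on WNSTO.

\section{Unifiable inputs}\label{sec.unif}

Theorem~\ref{th.all} relies on equating terms with their own proper subterms.
This cannot happen when the input is unifiable. We show that the size test does
not profit from this, and that another test does.

\subsection{Example -- the size test}

Let $a_0=s(Y_2)$, $b_0=s^2(Y_1)$ and $c_0=s^3(0)$. For $h\ge1$, writing $X$ for
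$X_{h-1}$, let
\[
a_h=g(Z,X,X,b_{h-1}),\qquad
b_h=g(Z,X,c_{h-1},X),\qquad
c_h=g(s^3(0),a_{h-1},X,X).
\]
The sizes of $a_h,b_h,c_h$ are $5h+2$, $5h+3$ and $5h+4$. Let
\[ F_L=\{\,X_L\doteq a_L,\ X_L\doteq b_L,\ X_L\doteq c_L,\ b_L\doteq X_L\,\}. \]
This set has size $O(L)$. A unifier $\theta$ is given by $Y_i\theta=s^i(0)$,
$Z\theta=X_0\theta=s^3(0)$ and $X_h\theta=g(Z,X_{h-1},X_{h-1},X_{h-1})\theta$.

\begin{proposition}\label{prop.size}
Under the size test, the depth-first run on $F_L$ has cost at least
$\varphi^L$, where $\varphi=(1+\sqrt5)/2$.
\end{proposition}
\begin{proof}
Let $h\ge1$. An action (5b) on two of $a_h,b_h,c_h$ is followed by a
decomposition. For each of the two terms, this equates $X_{h-1}$ with the one of
$a_{h-1},b_{h-1},c_{h-1}$ that stands in its last three arguments.

Consider the part of the run that processes the first three input equations. If
$X_h$ is equated with all of $a_h,b_h,c_h$ in this part, then each of them takes
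part in an action (5b), since only one equation for $X_h$ is left in the store.
Then $X_{h-1}$ is equated with all of $a_{h-1},b_{h-1},c_{h-1}$. The term $a_h$
is never discarded. So, by induction, this part ends with $X_h\doteq a_h$
stored for all $h$, and these equations stay in the store.

In the rest of the run, let $\beta_h$ and $\gamma_h$ be the least cost of
processing an equation between $X_h$ and $b_h$, respectively $c_h$. For $h\ge1$
the former produces $X_{h-1}\doteq c_{h-1}$ and $b_{h-1}\doteq X_{h-1}$, and
the latter produces $b_{h-1}\doteq X_{h-1}$. None of these is lost as a
duplicate, because no older equation with a side $X_{h-1}$ is on the stack, and
the stored one is $X_{h-1}\doteq a_{h-1}$. Thus
$\beta_h\ge\beta_{h-1}+\gamma_{h-1}$, $\gamma_h\ge\beta_{h-1}$ and
$\beta_0,\gamma_0\ge1$. It follows that $\beta_L\ge\varphi^L$.
\end{proof}

\subsection{A subexponential test}

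In $F_L$ three long terms take turns at being the smallest. The remedy is to
fix a preference between long terms and to hold to it until their size has
halved.

Put the nodes of size at most $\sqrt n$ into \emph{layer} 0. For $i\ge1$, layer
$i$ consists of the nodes $u$ with
\[ 2^{i-1}\sqrt n<|u|\le2^i\sqrt n . \]
There are $O(\log n)$ non-empty layers. A node $u$ of layer $i\ge1$ has at most
one argument in the same layer; we denote it by $u^-$. So the layer splits into
maximal \emph{chains} $u,u^-,u^{--},\ldots$ The first nodes of distinct chains
do not overlap. Hence layer $i$ has at most $2^{1-i}\sqrt n$ chains.

\begin{definition}
The \textbf{chain ranking} orders the nodes by increasing layer. Layer 0 is
ordered by increasing size, with ties broken arbitrarily. The chains of each
other layer are put in a uniformly random order, independently for each layer.
Its nodes are ordered by their chains, and within a chain by increasing size.
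\end{definition}

The construction uses only the sizes of the subterms of the input. By
Corollary~\ref{cor.upper}, it gives cost less than $2^n$ on every input.

\begin{theorem}\label{th.upper}
For a unifiable input, the expected maximum cost of a run under the chain
ranking is $2^{O(\sqrt n)}$. Hence there is a memoryless test under which every
run on every unifiable input has cost $2^{O(\sqrt n)}$.
\end{theorem}
\begin{proof}
Let $\theta$ be a unifier. Write $t\lhd u$ if $t\prec u$ and $t\theta=u\theta$.
Define, by induction on $|u\theta|$,
\[ w(u)=1+\hat w(u)+\max\{\hat w(t)\mid t\lhd u\}, \]
where $\max\emptyset=0$. Lemma~\ref{lem.weight} applies to every run, and
bounds its cost by $n\max_u w(u)$. Let $B_i$ be the maximum of 1 and the values
of $w$ on layers $0,\ldots,i$. In layer 0 we have $w(u)\le2^{|u|}-1$, by
induction on $|u|$. So $B_0\le2^{\sqrt n}$.

Let $u$ be in layer $i\ge1$. The arguments of a node that lie in layers below
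$i$ have total weight at most $nB_{i-1}$. Therefore
\begin{equation}\tag{$**$}
 w(u)\le 3nB_{i-1}+w(u^-)+\sum_{t\lhd u,\ t\text{ in layer }i} w(t^-),
\end{equation}
where non-existent nodes contribute 0.

A \emph{route} from $u$ is a sequence of zero or more steps within layer $i$.
A step from $v$ goes either to $v^-$, or to $t^-$ for some $t\lhd v$ in layer
$i$. In the latter case $t$ is called a \emph{switch}. Unfolding $(**)$ shows
that $w(u)$ is at most $3nB_{i-1}$ times the number of routes from $u$.

The value $|v\theta|$ strictly decreases along a route, so a route has fewer
than $n$ steps. It also follows that a route from $u$ is determined by its
length and its set of switches: the step from $v$ uses the switch $t$ exactly
when $|t\theta|=|v\theta|$. Distinct nodes of one chain have distinct instances
under $\theta$, as one is a proper subterm of the other. Hence each switch
leads to a strictly earlier chain.

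Call a set of nodes of layer $i$ \emph{descending} if it can be listed so that
the values $|t\theta|$ strictly decrease and each node lies on a strictly
earlier chain than its predecessor. Let $D_i\ge1$ be the number of descending
sets, the empty one included. The switches of a route form such a set, so
\[ B_i\le 3n^2D_i\,B_{i-1}. \]

A fixed set of $j$ nodes is descending with probability at most $1/j!$. It is
never descending if $j>x\sqrt n$, where $x=2^{1-i}\le1$. Thus
\[
\mathbb E D_i\le\sum_{j\le x\sqrt n}\binom nj\frac1{j!}
\le\Bigl(\sum_{j\le x\sqrt n}\frac{(\sqrt n)^j}{j!}\Bigr)^{2}
\le\Bigl(x^{-x\sqrt n}\sum_{j\ge0}\frac{(x\sqrt n)^j}{j!}\Bigr)^{2}
=(e/x)^{2x\sqrt n}.
\]
The $D_i$ are independent, and the product of these bounds over
$x=1,\frac12,\frac14,\ldots$ is $(2e)^{4\sqrt n}$. So the expected maximum cost
is at most
\[ n\cdot2^{\sqrt n}\cdot(3n^2)^{O(\log n)}\cdot(2e)^{4\sqrt n}=2^{O(\sqrt n)}. \]
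For the second claim, fix for each unifiable input an outcome that does not
exceed the expectation, and any ranking for the other inputs.
\end{proof}

\subsection{Lower bounds}\label{sec.lower}

\begin{theorem}\label{th.memoryless}
For each $m\ge4$ there is a unifiable input of size $O(m^2)$ on which, under
every memoryless test, some run has cost at least $2^{m/20-1}$.
\end{theorem}

\begin{theorem}\label{th.history}
For each sufficiently large $n$ there is a unifiable input of size at most $n$
on which, under every test, some run has cost $2^{\Omega(\sqrt{n/\log n})}$.
\end{theorem}

Both proofs use the following inputs. Let $M$ be a 0-1 matrix with $W$ rows and
with columns $1,\ldots,L$. For a row $i$ let $t_{i,0}=e_{i,0}=s(Z_i)$. For
$1\le h\le L$, writing $X$ for $X_{h-1}$ and using a 5-ary symbol $g$, let
\[
e_{i,h}=g(X,X,X,X,Z_i),\qquad
t_{i,h}=\begin{cases}
g(t_{i,h-1},e_{i,h-1},X,X,Z_i)&\text{if }M(i,h)=0,\\
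g(X,X,t_{i,h-1},e_{i,h-1},Z_i)&\text{if }M(i,h)=1.
\end{cases}
\]
We say that row $i$ is \emph{present at level} $h$ if both $X_h\doteq t_{i,h}$
and $X_h\doteq e_{i,h}$ are in the current set. The input $E(M)$ consists of
the equations that make all rows present at level $L$. It has size $O(WL)$. A
unifier $\theta$ is given by $Z_i\theta=Z$, $X_0\theta=s(Z)$ and
$X_h\theta=e_{i,h}\theta$, which does not depend on $i$.

We build runs from two operations, defined for $h\ge1$. Each consists of one
action (5b), the decomposition of the new equation, and actions (3) and (4) on
the results. Equations $Z_i\doteq Z_j$ with $i\ne j$ are left untouched, so
(5a) is not used.
\begin{itemize}
\item $\mathit{pass}(i,h)$ requires that $i$ is present at $h$. It applies (5b)
to $t_{i,h}$ and $e_{i,h}$. Afterwards $i$ is present at $h-1$, and no longer
at $h$.
\item $\mathit{meet}(i,j,h)$ requires that $i,j$ are present at $h$ and that
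$M(i,h)\ne M(j,h)$. It applies (5b) to $t_{i,h}$ and $t_{j,h}$. Afterwards both
rows are present at $h-1$. The row whose term is kept, the \emph{winner}, is
still present at $h$; the \emph{loser} is not.
\end{itemize}
No other presence is affected, and each operation has cost~1. Any sequence of
operations can be extended to a run.

A \emph{schedule} for $M$ is a sequence $P_1,\ldots,P_L$ of sets of pairs of
rows, with one row of each pair named the loser, built as follows. Start with
\emph{scores} $r_0(i)=0$. Let $P_h$ be a maximal set of disjoint pairs
$\{i,j\}$ such that $r_{h-1}(i)=r_{h-1}(j)$ and $M(i,h)\ne M(j,h)$. Put
$r_h(i)=r_{h-1}(i)+1$ if $i$ is a loser in $P_h$, and $r_h(i)=r_{h-1}(i)$
otherwise.

\begin{lemma}\label{lem.matrix}
For each $m\ge4$ there is an $m\times m$ matrix $M$ such that every schedule
for $M$ has a score greater than $m/20$.
\end{lemma}
\begin{proof}
We count the matrices that have a schedule with all scores at most $m/20$. Such
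a schedule has $\sum_i r_m(i)\le m^2/20$ pairs. So at most $m^2/10$ cells
$(i,h)$ are \emph{paired}, meaning that $i$ belongs to a pair in $P_h$.

Record the set of paired cells. By the entropy bound for binomial sums, there
are at most $2^{0.47m^2}$ possibilities. For each paired cell record its entry
and whether it is a loser; there are at most $2^{0.2m^2}$ possibilities. These
data determine all the scores. As $P_h$ is maximal, the unpaired cells of column
$h$ whose rows have the same score $r_{h-1}$ contain the same entry. So one more
bit for each column and each possible score, at most $m(m/20+1)$ bits in all,
determines the matrix. There are thus at most $2^{0.72m^2+m}<2^{m^2}$ such
matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.memoryless}]
Take $E(M)$ with $M$ from Lemma~\ref{lem.matrix}, and fix a memoryless test.
Each $t_{i,h}$ with $h\ge1$ occurs just once in the input, so the winner of
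$\mathit{meet}(i,j,h)$ is the same whenever this operation is performed. Choose
a schedule whose losers are those given by the test. Call $(j,h)$ a \emph{post}
if $j$ is the winner of a pair in $P_h$. The post is \emph{occupied} when $j$ is
present at $h$.

The run begins with a sweep. For $h=m,\ldots,1$, apply \textit{meet} at level
$h$ to each pair in $P_h$, and \textit{pass} to each remaining row. Each stage
makes all rows present at the next lower level. After the sweep all posts are
occupied.

We define a procedure $\mathit{clear}(i,h)$. For $h=0$ it does nothing. For
$h\ge1$, let $S=\{i,j\}$ if $i$ loses to $j$ in $P_h$, and $S=\{i\}$ otherwise.
Then:
\begin{enumerate}
\item perform $\mathit{clear}(k,h-1)$ for each $k\in S$ such that $(k,h-1)$ is
a post;
\item perform $\mathit{meet}(i,j,h)$ if $S=\{i,j\}$, and $\mathit{pass}(i,h)$
otherwise;
\item perform $\mathit{clear}(k,h-1)$ for each remaining $k\in S$.
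\end{enumerate}
Assume that $i$ is present at $h$, that so is the row to which $i$ loses in
$P_h$ (if any), and that all posts below level $h$ are occupied. We claim that
$\mathit{clear}(i,h)$ can be executed, that it leaves all posts below level $h$
occupied, and that at levels $\ge h$ it affects only the presence of $i$ at $h$.

We use induction on $h$. In step 1, row $k$ is present at $h-1$ because its
post is occupied, and it is not a loser in $P_{h-1}$. So the claim applies to
it. Step 2 makes all rows of $S$ present at $h-1$, which fills the posts vacated
in step~1. At level $h$ it removes only $i$, since $i$ is the loser. In step 3,
row $k$ is present at $h-1$ and all posts at levels $\le h-1$ are occupied. So
the claim applies again, and no post is vacated. In steps 1 and 3, a recursive
call for one row does not affect the other row at level $h-1$. This proves the
claim.

The two rows of a pair in $P_h$ have equal scores $r_{h-1}$. So, by induction,
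$\mathit{clear}(i,h)$ performs at least $2^{r_h(i)}-1$ operations. By
Lemma~\ref{lem.matrix}, some pair in some $P_h$ has a loser $i$ with
$r_h(i)>m/20$. Its winner $j$ has $r_h(j)>m/20-1$, and $(j,h)$ is a post. The
sweep followed by $\mathit{clear}(j,h)$ has cost at least $2^{m/20-1}$.
\end{proof}

This proof needs to know the winners in advance. The proof of
Theorem~\ref{th.history}, in Appendix~\ref{app.history}, avoids that at the
price of a logarithmic factor in the size of the input.

\section{Final remarks}\label{sec.final}

\subsection{Related work}\label{sec.related}

The algorithm and its termination measure are due to Colmerauer \cite{Col}. We
took the formulation \MM, and the notions of WNSTO and of tidy programs, from
Drabent \cite{Dra}. The lengths of runs are not studied there.

The closest work is that of Meister and Fr\"uhwirth \cite{MF}; see also
\cite{MDF}. They consider the classic solver for rational trees in Constraint
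Handling Rules (CHR), which has a rule like (5b), governed by a term order, and
works on multisets. They exhibit particular computations, under the standard
nondeterministic semantics of CHR, that produce exponentially many constraints.
They also show that the built-in term order of Prolog may cause
non-termination, and that flattening the input makes the solver quadratic for
any term order. So the observation that an action like (5b) can cause
exponential growth is theirs.

In \MM\ duplicates merge, so exponentially many equations cannot accumulate.
Our lower bounds hold in spite of this. Moreover, Theorem~\ref{th.all} fixes the
order of actions and covers all tests with a single input. We are not aware of
an earlier lower bound of this kind, nor of an earlier test with a
subexponential bound on unifiable inputs that are not flattened.

It is well known that MMA can build exponentially large terms \cite{Apt}. That
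is a different phenomenon, as \MM\ never enlarges a term. The sum
$\sum_j\binom nj/j!$ in the proof of Theorem~\ref{th.upper} is the classical
expression for the expected number of increasing subsequences of a random
permutation \cite{LP}.

\subsection{Comments}

Our bounds concern \MM\ and its variants with other tests. They do not show
that unification is hard, or that actual Prolog systems are slow. Unification
can be done in linear time \cite{PW}, and in almost linear time for rational
trees \cite{Huet}. These algorithms record that two non-variable subterms have
been equated. \MM\ can record a binding only at a variable, and flattening helps
by supplying a variable for each subterm. Theorem~\ref{th.all} shows that no
choice of the terms to keep can replace such a record.

Two questions about unifiable inputs remain open. For tests that use the
history, the exponents in Theorems~\ref{th.upper} and~\ref{th.history} differ by
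a factor $\sqrt{\log n}$. Also, the runs of Section~\ref{sec.lower} are not
depth first, and we have not determined the best test for depth-first runs.

\subsection{Conclusions}

The exponential termination bound for \MM\ is tight up to a constant factor in
the exponent, and remains so for any replacement of the size test, already on
NSTO inputs. For depth-first execution it is attained under the syntactic
condition based on WNSTO, while unifications in tidy derivations always have
polynomial length. On unifiable inputs the size test can be improved from
$2^{\Theta(n)}$ to $2^{\Theta(\sqrt n)}$, and no memoryless test does better.

\appendix

\section{Appendix. Proof of Theorem~\ref{th.tidy}}\label{app.tidy}

We remove all clashes from the atoms, unify the results, and use the size of
their common instance as a measure.

\begin{lemma}\label{lem.match}
Let $s,t$ be variable disjoint tuples of the same length, built from variables
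and one binary symbol $f$. Assume that $t$ is linear (no variable occurs in it
twice) and has size at most $N$, where $N\geq1$. Then $s,t$ have a unifier that
binds only their variables, introduces only a fresh variable, and binds each
variable of $s$ to a term of size at most $N$.
\end{lemma}
\begin{proof}
Consider the subterms of $t$ at the positions where $s$ has a variable. Let $v$
be the term, built from $f$ and one fresh variable, which has $f$ at a position
exactly when one of these subterms does. The subterms do not overlap, so
$|v|\le N$. Replace all variables of $s$ by $v$. The result has $f$ wherever $t$
has $f$. As $t$ is linear, the result is an instance of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.tidy}]
Translate the occurrences of terms in $A$ and $H$ by $X^*=X$ and
\[
g(u_1,\ldots,u_k)^*=f(u_1^*,f(u_2^*,\ldots f(u_k^*,f(Y,Y'))\ldots))
\qquad(k\ge0),
\]
with fresh variables $Y,Y'$ for each occurrence. Let $A^*,H^*$ be the atoms with
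their arguments translated. They still satisfy the assumptions of the theorem,
and their total size is at most $N=4n$.

Apply Lemma~\ref{lem.match} to the input arguments of $A^*$ and the linear
input arguments of $H^*$. We obtain a unifier $\sigma$ whose bindings have size
at most $N^2$. So $|H^*\sigma|\le N^3$. By the disjointness assumptions,
$\sigma$ does not change the output arguments of $A^*$, and these share no
variable with $H^*\sigma$. Apply the lemma again, to the output arguments of
$H^*\sigma$ and the linear output arguments of $A^*$, obtaining $\rho$. Then
$\theta=\sigma\rho$ unifies $A^*$ and $H^*$, and $|H^*\theta|\le N^4$.

Now consider any run on $\{A\doteq H\}$. Let the \emph{image} of a variable $X$
be $X\theta$, and let that of a term or atom of origin $u$ be $u^*\theta$. By
induction on the run, both sides of each equation have the same image. Indeed,
(5a) replaces a variable by one with the same image; (1) preserves the property
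because equal images with the same original symbol have equal images of
corresponding arguments; and (5b) preserves it by transitivity.

If the common image has size $d$, give the equation the weight $d$ when one of
its sides is a variable, and $d-1$ otherwise. The images of the arguments of a
side have total size at most $d-1$, so (1) does not increase the total weight.
Neither do (3), (4), (5a) or merging. Each action (5b) decreases it by at
least~1. Hence the cost is at most $N^4$.
\end{proof}

\section{Appendix. Proof of Theorem~\ref{th.history}}\label{app.history}

Let $\ell\ge2$, $W=2^\ell$, $R=\lfloor(W-1)/3\rfloor$ and $L=R\ell$. Let the
rows of $M$ be the $W$ binary words of length $\ell$, each repeated $R$ times.
Any two rows differ somewhere in each block of columns
$(r-1)\ell<h\le r\ell$. The size of $E(M)$ is $O(W^2\log W)$, so it can be made
at most $n$ with $W=\Omega(\sqrt{n/\log n})$. It suffices to construct, for an
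arbitrary test, a run of cost at least $\frac13(3/2)^R$.

For each row we maintain a list of \emph{marks} $(h,r)$, where $h$ is a level
and $r\ge0$ is called the \emph{value} of the mark. The invariant is as follows.
For each mark $(h,r)$ the row is present at $h$, and $h\ge r\ell$. The levels
strictly decrease along the list. Initially each list consists of the mark
$(L,R)$. We repeat the following steps as long as one of them is possible.
\begin{itemize}
\item[(a)] If the last mark of a list has value 0, remove it.
\item[(b)] If the last marks of two rows $i,j$ have the same value $r\ge1$,
choose $h$ such that $(r-1)\ell<h\le r\ell$ and $M(i,h)\ne M(j,h)$. Remove the
two marks. Use \textit{pass} to bring both rows from the levels of these marks
down to $h$, and perform $\mathit{meet}(i,j,h)$. Append $(h,r-1)$ to the list
of the winner. Then append $(h-1,r-1)$ to both lists.
\end{itemize}
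Step (b) does not affect a row above the level of its removed mark, so the
invariant is preserved. Both steps decrease the sum of $2^r$ over all marks, so
the process stops.

Give a mark of value $r$ the weight $(3/2)^r$. The total weight starts at
$W(3/2)^R$. Step (b) replaces two marks of value $r$ by three of value $r-1$,
and so preserves it. Step (a) decreases it by~1.

By induction on the steps, the values $r_1,\ldots,r_k$ in a list of length
$k\geq2$ satisfy $R>r_1>\cdots>r_{k-1}\ge r_k$. So any list weighs at most
\[ (3/2)^R+\sum_{r<R}(3/2)^r<3\,(3/2)^R . \]
When the process stops, the last marks have distinct values in
$\{1,\ldots,R\}$, so at most $R$ lists are non-empty. Hence step (a) was
performed at least $(W-3R)(3/2)^R\ge(3/2)^R$ times. Each mark of value 0 was
created by a step (b), which creates three marks and has cost at least~1. So the
cost is at least $\frac13(3/2)^R$.\hfill$\Box$

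\end{document}
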